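# A Short Proof that AgentNet Identifies Neighborhoods

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main expressiveness theorem for AgentNet, due to Martinkus, Papp, Schesch and Wattenhofer: one agent can identify the $r$-hop neighborhood $N^r(v)$ of its starting node, up to isomorphism, in $O(r\cdot|N^r(v)|)$ steps. Our agent numbers the nodes it visits, stores their adjacency table, and walks to the nearest place where the table needs extending. The same table guides the walk and gives the answer, so we need neither iterative deepening nor the decoding of a history. The construction takes at most $2r\cdot|N^r(v)|$ steps and is realized exactly by two-layer perceptrons. We also recover the separation of graphs by subgraph frequency.

## 1 Introduction

Many graph classification tasks depend on small substructures, such as cycles and cliques, that message-passing networks cannot always detect. AgentNet [1] addresses this with agents that walk on the graph and write to the nodes they visit. Its central guarantee, Theorem 2 of [1], says that an injective implementation distinguishes all non-isomorphic $r$-hop neighborhoods in $O(r\cdot|N^r(v)|)$ steps. The results of [1] on 2-WL, subgraph counting and subgraph frequencies are derived from it.

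The original proof has three stages. It first packs the history of the walk into real numbers, using bit interleaving, an injective multiset function and diagonalization. It then runs an iteratively deepening depth-first search, for which it must recover the current iteration, the visits made in that iteration, the distances and the search-tree predecessors. Finally, it builds an isomorphism from two equal histories.

It is enough to store the visited subgraph itself. With one-hot node names, the neighborhood sum that AgentNet already computes is a row of the adjacency matrix. An agent that copies these rows can reach a new node of $N^r(v)$ within $2r$ moves, as long as one remains. When none remains, it holds $N^r(v)$.

This argument does not use injectivity. We add injectivity at the end, in a coordinate that affects neither the walk nor the output, to obtain the original statement in full.

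## 2 Related work

### 2.1 Walks in GNNs

The closest work is [1], which contains the only earlier proof of the theorem that we know. From it we keep the ideas of marking visited nodes uniquely, forcing moves with large logits, and applying a final function that returns the isomorphism class. The positional encoding of multisets that we use for injectivity is that of Xu et al. [2].

Naming nodes in order of discovery comes from the anonymous walks of Micali and Zhu [3]. CRaWl [4] records identities and adjacencies within a window of a walk. Kim et al. [5] observe that recording the already named neighbors captures the whole visited subgraph, and our table is this record. Their walks are random and their bounds are in terms of cover times, whereas we use the record to steer.

### 2.2 Graph exploration

Heading for the nearest unexplored place is a classical strategy [6, 7]. Duncan et al. [8] and Bouchard et al. [9] work with incomplete nodes and with distances in the explored subgraph, as we do. Their more involved algorithms have costs linear or nearly linear in a number of edges, in graphs with node labels and port numbers.

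We claim no novelty for these ingredients separately. Our contribution is the short proof obtained by combining them, which relies on no result of the works above.

## 3 AgentNet model

As in [1], node features come from a finite set and degrees are at most $\Delta\ge 1$. Graphs are finite, simple and undirected. We write $N^r(v)$ for the subgraph induced by the nodes within distance $r$ of $v$, rooted at $v$, and $|N^r(v)|$ for its number of nodes. Isomorphisms preserve roots and features. We number the isomorphism classes of rooted graphs, and call the number of a graph's class its *type*.

Each node $u$ has an embedding $h_u$, initially its feature (written as an integer) padded with zeros. Each agent has an embedding $a$, which may initially contain an ID. A step consists of four operations, carried out in turn for all occupied nodes $u$ and the agents on them.

1. **Node update:** $h_u\leftarrow f_v\big(h_u,\ \sum_{a\text{ on }u}\phi_a(a)\big)$.
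2. **Neighborhood aggregation:** $h_u\leftarrow f_n\big(h_u,\ \sum_{w\sim u}\phi_n(h_w)\big)$.
3. **Agent update:** $a\leftarrow f_a(a,h_u)$.
4. **Transition:** the agent moves to a node $w$, either $u$ or a neighbor of $u$, with probability proportional to $\exp f_p(a,h_w)$.

The *output* of an agent is $\psi(a)$, for a final function $\psi$. With several agents, the starting nodes are independent and uniform, and a readout function is applied to the sum of the outputs.

An implementation is *injective* if, on the arguments that can occur, $f_v$, $f_n$ and $f_a$ are injective and the sums in operations 1 and 2 determine the multisets of embeddings that they aggregate.

## 4 Theoretical analysis

We state the results for one agent and then for several. The complete proofs are in Appendices A and B.

### 4.1 Expressiveness with a single agent

Fix $r\ge1$ and consider a walk from $v$. Its *map* $M$ is the subgraph induced by the nodes visited so far, rooted at $v$. We write $d_M$ for distance within $M$. A visited node $u$ is *open* if it has an unvisited neighbor and $d_M(v,u)<r$.

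A *greedy move* from an open node goes to any unvisited neighbor. From any other node, it follows one edge of a shortest path in $M$ to the set of open nodes, or stays in place if that set is empty.

**Lemma 1.** *If all moves are greedy, then $M=N^r(v)$ after any number of moves that is at least $2r(|N^r(v)|-1)$.*

Iterative deepening is used in [1] because a depth-limited search may abandon a node and find a shortcut to it only later. Here this needs no special treatment. The shortcut enters the map, and the node becomes open.

The *name* of the $i$-th node discovered is $i$, and every unvisited node has name $0$. An AgentNet can maintain the names and the map.

**Lemma 2.** *For every $L$ there are update functions on integer vectors with the following property. In each of the first $L$ steps of any walk, after the agent update, every node stores its name. Moreover, the agent's embedding determines $M$ with its names and features, the degrees in $G$ of the nodes of $M$, and the name of the current node.*

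The two lemmas give Theorem 2 of [1], with its quantifiers made explicit.

**Theorem 3.** *Fix the feature set, integers $r,\Delta,L\ge1$, and $\varepsilon\in(0,1)$. There is an injective single-agent AgentNet, all of whose functions are two-layer ReLU perceptrons, such that the following holds for every graph $G$ and starting node $v$. With probability at least $1-\varepsilon$, the output after step $\ell$ is the type of $N^r(v)$ for every $\ell$ with*
$$2r(|N^r(v)|-1)<\ell\le L .$$

Thus non-isomorphic neighborhoods receive different outputs, and hence different agent embeddings, while isomorphic neighborhoods receive the same output. With $L=2r(1+\Delta+\dots+\Delta^r)$, one network handles all neighborhoods, each within $2r\cdot|N^r(v)|$ steps.

The error $\varepsilon$ is also present in [1, Appendix A.1], and it is unavoidable. With finite logits the agent may never leave $v$, and then it cannot tell a corner of a triangle from the middle of a three-node path.

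By changing $\psi$, the agent can output any isomorphism invariant of $N^r(v)$, such as the number of copies of a rooted subgraph. Already $r=1$ separates the $4\times4$ Rook's graph from the Shrikhande graph. The neighbors of a node induce two triangles in the former and a 6-cycle in the latter.

### 4.2 Multiple agents

Running several copies of this agent gives Theorem 9 of [1]. Let $H$ be a connected graph of diameter at most $r$, and let $\gamma_H(G)$ count the nodes of $G$ that lie in an induced copy of $H$.

**Corollary 4.** *Let $G_1,G_2$ be $n$-node graphs with $\gamma_H(G_1)-\gamma_H(G_2)\ge\delta n$, where $\delta>0$, and let $\varepsilon\in(0,1)$. Suppose that $\ell\ge 2r\cdot|N^r(v)|$ for every node $v$ of either graph. Then an AgentNet with $k=\lceil 2/(\varepsilon\delta^2)\rceil$ agents and $\ell$ steps identifies which graph it is given, with probability at least $1-\varepsilon$.*

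## 5 Conclusion

AgentNet identifies neighborhoods because it can name nodes, sum the names of neighbors, and move to a chosen name. These operations suffice to build a map and follow it. As in [1], the result concerns what the architecture can represent. It gives no efficient bound on the width of the perceptrons and no guarantee about training.

## A Proofs for Section 4.1

### A.1 Graph traversal

*Proof of Lemma 1.* New nodes are entered only from open nodes, and distances in $M$ never increase. Hence every visited node $u$ has $d_M(v,u)\le r$, and so lies in $N^r(v)$.

Suppose that some node of $N^r(v)$ is unvisited, and take a path of length at most $r$ from $v$ to it. The node just before the first unvisited node of this path is open. Going through $v$, the agent is within distance $r+(r-1)$ of this open node in $M$. The map and the open nodes do not change until the next discovery, so that discovery comes within $2r$ moves. There are $|N^r(v)|-1$ nodes to discover. ∎

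### A.2 Maintaining the map

*Proof of Lemma 2.* A node stores $(x,i,s)$: its feature, its name, and a vector $s=(s_0,\dots,s_L)$. The agent stores $(m,p,T)$: the number of visited nodes, the name of the current node, and a table with $L$ rows. Everything except $x$ starts at zero. With unit vectors $e_0,\dots,e_L$, put

$$
\begin{aligned}
\phi_a(m,p,T)&=m+1, & f_v\big((x,i,s),q\big)&=(x,\ i+q\cdot\mathbf 1[i=0],\ s),\\
\phi_n(x,i,s)&=e_i, & f_n\big((x,i,s),s'\big)&=(x,\ i,\ s'),
\end{aligned}
$$

$$f_a\big((m,p,T),(x,i,s)\big)=\big(\max(m,i),\ i,\ T\text{ with row }i\text{ set to }(x,s)\big).$$

Each node receives the next free name on its first visit and keeps it, so the names, $m$ and $p$ are correct. For $1\le i\le m$, row $i$ holds the feature of node $i$ and a vector $s$ that counts its neighbors by the names they had when the row was written. Its degree is therefore $\sum_j s_j$. Each node $j$ with $1\le j<i$ was already named at that time, so it is adjacent to $i$ exactly when $s_j=1$. This determines $M$, whose root is node $1$. ∎

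### A.3 Recognizing neighborhoods

*Proof of Theorem 3.* Use the updates of Lemma 2, and let $\psi(a)$ be the type of $M$.

**Moves.** A visited node has an unvisited neighbor exactly when its degree in $G$ exceeds its degree in $M$. Hence $a$ determines the open nodes. It therefore determines the name $\tau(a)$ of the destination of a greedy move, where we take the least name in case of a tie. This name is $0$ when the move is to an unvisited neighbor. Set
$$f_p\big(a,(x,i,s)\big)=\ln(L\Delta/\varepsilon)\cdot\mathbf 1[i=\tau(a)].$$
Some candidate node has name $\tau(a)$, every such candidate gives a greedy move, and there are at most $\Delta$ other candidates. So each move fails to be greedy with probability at most $\varepsilon/L$, and all $L$ moves are greedy with probability at least $1-\varepsilon$. The updates of step $\ell$ take place after $\ell-1$ moves, so Lemma 1 gives the claimed output.

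**Injectivity.** Fix an injection $c$ from finite integer sequences to $\mathbb N$. Append a coordinate, initially $0$, to every embedding, and one to the values of $\phi_a$ and $\phi_n$. The rules above ignore these coordinates. On full input $z$, each of $f_v,f_n,f_a$ writes $c(z)$ in the new coordinate, and is thus injective. Each of $\phi_a,\phi_n$ writes $(\Delta+1)^{c(z)}$. A sum has at most $\Delta$ terms, so the base-$(\Delta+1)$ digits of its new coordinate give the aggregated multiset.

**Perceptrons.** There are finitely many initial embeddings, and each sum has boundedly many terms. By induction on the step, only finitely many arguments occur within $L$ steps, over all graphs and walks.

Any function on a finite set of vectors is computed exactly by a two-layer ReLU perceptron, by the following standard argument [10]. Choose a linear form $\lambda$ that takes distinct values $t_1<\dots<t_K$ on the set, and choose $t_0<t_1$. The values of the $K$ units $\max(\lambda(z)-t_{j-1},0)$ on the set form a triangular matrix with positive diagonal. These units therefore span all real functions on the set. Replacing each of our functions by such a perceptron leaves the first $L$ steps unchanged. ∎

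## B Proofs for Section 4.2

*Proof of Corollary 4.* Take $L=\ell$ and use the construction above without the appended coordinates. Give each node $k$ copies of the pair $(i,s)$, and let agent $j$ keep its ID $j$. Its message $\phi_a$ is $m+1$ in copy $j$ and $0$ in the others. The functions $f_v,\phi_n,f_n$ act on each copy separately, while $f_a$ and $f_p$ read only the feature and copy $j$.

A zero message changes no name. Other agents can therefore affect copy $j$ only by refreshing $s$, which is recomputed anyway before agent $j$ reads it. So each agent behaves as if it were alone.

An induced copy of $H$ that contains $v$ lies within $N^r(v)$. Hence the type of $N^r(v)$ determines the indicator $b(v)$ that such a copy exists. Let each agent output this indicator for its starting node, with error probability at most $\varepsilon/(2k)$. All outputs are then correct with probability at least $1-\varepsilon/2$.

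In $G_i$, the average $Y$ of $b$ over the $k$ independent starting nodes has mean $\mu_i=\gamma_H(G_i)/n$ and variance at most $1/(4k)$. By Chebyshev's inequality,
$$\Pr\big(|Y-\mu_i|\ge\delta/2\big)\le\frac1{k\delta^2}\le\frac\varepsilon2 .$$
Since $\mu_1-\mu_2\ge\delta$, the readout that compares the average output with $(\mu_1+\mu_2)/2$ is correct with probability at least $1-\varepsilon$. Again only finitely many arguments occur, so all functions can be taken to be two-layer perceptrons. ∎
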